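# A short proof of the two-phase theorem for inexact subspace iteration with tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Xue and Elman on their two-phase strategy for the linear systems in inexact subspace iteration for $Av=\lambda Bv$. We assume that $A$ and $B$ are nonsingular, that the second phase uses a fixed preconditioner, and that the inverses of the tuned preconditioners are uniformly bounded. The last condition is implicit in the original proof. The argument rests on one inequality: a single tuned block-GMRES step is, up to a constant, as good as a least squares solve over the current subspace. Two substitutions in this inequality give the residual estimate and a bound on the inner iteration counts that is independent of the outer iteration. No equivalence of error measures, separation estimate or imported block-GMRES convergence theorem is used. The original assumption on the right hand side of the correction equation is not needed for the counts to be bounded.

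**Keywords:** Inexact subspace iteration; Tuned preconditioner; Block-GMRES; Correction equation; Principal angles

## 1. Introduction

A few eigenvalues of a large pencil $(A,B)$ are often computed by subspace iteration after a shift-invert or Cayley transformation. Each outer step then calls for the solution of a block system $AY=BX$. When this is done by an inner iteration, the tolerance is tightened as $X$ converges, and the cost of an outer step tends to grow. This paper concerns the proof that a particular solution strategy prevents such growth.

Golub and Ye [4] relate the inner accuracy to the outer convergence of inexact inverse iteration, and Ye and Zhang [12] do so for subspace iteration. Simoncini and Eldén [9] point out the benefit of a right hand side that is nearly an eigenvector. The tuned preconditioners of Freitag and Spence [3] retain this benefit under preconditioning. Robbé, Sadkane and Spence [8] develop tuning for subspace iteration, together with the supporting block-GMRES theory. Xue and Elman [10] show that, for generalized problems, tuning can be confined to one block-GMRES step, followed by the solution of a correction equation to a fixed relative tolerance. In [11] they carry this idea over to the Arnoldi method, where the gain likewise depends on how near the right hand side is to a known subspace. Later work includes the GMRES bounds of Freitag, Kürschner and Pestana [2] for diagonalizable matrices and the more general tuned preconditioners of Nasser and Sadkane [7].

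The main result of [10] is its Theorem 3.3, and the original proof is the only one we know. That proof compares both the first-phase residual and the stopping tolerance with a third quantity, the size $\|S\|$ of the unwanted spectral component of $X$. Its bound on the iteration counts has three ingredients:

1. *A lower bound on the tolerance in terms of $\|S\|$* [10, Propositions 2.1 and 2.2]. This uses a block Schur form, a Sylvester equation, the optimality of the block Rayleigh quotient and the continuity of the separation of two matrices.
2. *A block-GMRES convergence theorem* taken from [8], see [10, Lemma 3.1].
3. *An assumption on the spectral components of the first-phase residual* [10, (3.10)], which is supported there by numerical experience.

We use none of them. The new step is to compare the residual with the tolerance directly. The residual is bounded by a multiple of the distance from $BX$ to the range of $AX$. The tolerance is a multiple of the sine of the angle between the ranges of $AX$ and $BX$, and this sine controls that distance by definition. The remaining assertions follow by a shortened form of the original computation.

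Section 2 describes the algorithm and the assumptions. Section 3 proves the theorem and then derives, also from first principles, a logarithmic iteration bound of the form used in [10]. Section 4 treats least squares starts and deflation, and Section 5 concludes.

## 2. The two-phase strategy and preliminaries

Throughout, $A,B\in\mathbb C^{n\times n}$ are nonsingular, $\|\cdot\|$ is the spectral norm, and arithmetic is exact. As in [10], any spectral transformation is absorbed into $A$ and $B$.

### 2.1. The outer iteration and its error

Outer step $i$ starts from $X^{(i)}\in\mathbb C^{n\times p}$, which has orthonormal columns and range $\mathcal X^{(i)}$. We omit the superscript when a single step is discussed. Let $\Pi_A$ and $\Pi_B$ be the orthogonal projectors onto $A\mathcal X$ and $B\mathcal X$. The sine of the largest principal angle between these spaces is

$$
e=\sin\angle(A\mathcal X,B\mathcal X)=\|(I-\Pi_A)\Pi_B\|. \tag{2.1}
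$$

For a fixed $\delta>0$, the inner iteration must deliver $Y$ with

$$
\|BX-AY\|\le \delta\, e\,\|BX\|. \tag{2.2}
$$

The next outer iterate is an orthonormal basis of the range of $Y$.

Let the eigenvalues of $B^{-1}A$ be ordered by increasing modulus, with $|\lambda_p|<|\lambda_{p+1}|$. Let $V_1$ and $V_2$ be orthonormal bases of the invariant subspaces for the first $p$ and the last $n-p$ eigenvalues. These subspaces are complementary, so the relations

$$
AV_1=BV_1K,\qquad AV_2=BV_2M,\qquad X=V_1C+V_2S \tag{2.3}
$$

define $K$, $M$, $C$ and $S$, with $K$ nonsingular.

### 2.2. Block-GMRES

Apply block-GMRES, without restarts and with zero starting vector, to a system with nonsingular matrix $H$ and right hand side $Z$. By definition, step $k$ minimizes the residual norm of each column over the range of $[Z,HZ,\dots,H^{k-1}Z]$. The block residual is therefore $Z_k=(I-\Pi)Z$, where $\Pi$ is the orthogonal projector onto the range of $[HZ,\dots,H^kZ]$. Since $I-\Pi$ annihilates that range and has norm at most one,

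$$
\|Z_k\|\le\Big\|Z+\sum_{j=1}^k H^jZ\,\Gamma_j\Big\|\qquad\text{for all square matrices }\Gamma_1,\dots,\Gamma_k. \tag{2.4}
$$

We call the matrix on the right a *trial residual of degree $k$*. An example is $q(H)Z$, where $q$ is a polynomial of degree at most $k$ with $q(0)=1$. This is all we need to know about block-GMRES.

### 2.3. Tuning and the two phases

Given a preconditioner $P$, the tuned preconditioner is

$$
\mathbb P=AXX^*+P(I-XX^*),\qquad\text{so that}\qquad \mathbb PX=AX. \tag{2.5}
$$

Phase II uses a fixed nonsingular right preconditioner $\widetilde P$, for example $P$ or $I$. We write $G=A\widetilde P^{-1}$.

**Algorithm 1.** The two-phase strategy of [10] for $AY=BX$.

1. *Phase I.* Take one block-GMRES step with right preconditioner $\mathbb P$. Call the result $Y_1$, and set $R=BX-AY_1$.
2. *Phase II.* Apply block-GMRES with right preconditioner $\widetilde P$ to $A\,dY=R$. Stop at the first $k\ge0$ for which $Y=Y_1+dY_k$ satisfies (2.2).

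If $x_j$ denotes column $j$ of $X$, Phase I gives

$$
Y_1=\mathbb P^{-1}BXF,\qquad F=[f_1,\dots,f_p],\qquad f_j=\operatorname*{argmin}_{f\in\mathbb C^p}\|Bx_j-A\mathbb P^{-1}BXf\|. \tag{2.6}
$$

We assume that the tuned preconditioners are nonsingular and that

$$
\mu=\sup_i\|(\mathbb P^{(i)})^{-1}\|<\infty. \tag{2.7}
$$

Let $\gamma>0$ be any upper bound for all the norms $\|I-A(\mathbb P^{(i)})^{-1}\|$. One choice is $\gamma=1+\mu\|A\|$.

**Remark 2.1.** Our hypotheses hold in the setting of [10, Theorem 3.3]. There $\mathcal X^{(i)}$ converges to the range of $V_1$, so that $\mathbb P^{(i)}\to AV_1V_1^*+P(I-V_1V_1^*)$. The proof in [10] uses the inverses of all these matrices, including the limit, and continuity of inversion then gives (2.7). In that setting $\|S^{(i)}\|<1$ and $\|S^{(i)}\|\to0$, so we also have $\sup_i\|S^{(i)}\|<1$, as required in part (2) of the theorem below.

## 3. Analysis of the two-phase strategy

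### 3.1. The main theorem

The following statement contains Theorem 3.3 of [10]. The assertion there that the inner iteration counts do not increase means, as its proof shows, that the correction equation can be solved to a fixed relative tolerance, in a number of steps bounded independently of $i$. Neither proof concerns monotonicity of the counts.

**Theorem 3.1.** *Let Algorithm 1 be used, and assume (2.7).*

*(1) At every outer step, $\|R\|\le\gamma\,e\,\|BX\|$, and it suffices to solve the correction equation to the relative tolerance $\delta/\gamma$. Phase II takes at most*

$$
k_*=\min\{\deg q:\ q(0)=1,\ \|q(G)\|\le\delta/\gamma\}
$$

*steps, a number independent of $i$.*

*(2) If $\|S\|\le s<1$, then $C$ is nonsingular and, with $F$ as in (2.6),*

$$
Y_1=XC^{-1}K^{-1}CF+\Delta,\qquad \|\Delta\|=O(\|S\|),\qquad \|BX-AY_1\|=O(\|S\|).
$$

*The implied constants depend only on $A$, $B$, $P$, $\mu$ and $s$.*

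**Proof.** By (2.5), $I-A\mathbb P^{-1}$ annihilates $AX$. Apply (2.4) to Phase I with $\Gamma_1=-I$. For *every* $L\in\mathbb C^{p\times p}$ we obtain

$$
\|R\|\le\|(I-A\mathbb P^{-1})BX\|=\|(I-A\mathbb P^{-1})(BX-AXL)\|\le\gamma\,\|BX-AXL\|. \tag{3.1}
$$

(1) Choose $L$ with $AXL=\Pi_ABX$. Then $BX-AXL=(I-\Pi_A)\Pi_BBX$, so (2.1) and (3.1) give $\|R\|\le\gamma e\|BX\|$. The residual $R_k=R-A\,dY_k$ of the correction equation equals $BX-A(Y_1+dY_k)$. Hence (2.2) holds once $\|R_k\|\le(\delta/\gamma)\|R\|$. By (2.4), with the trial residual $q(G)R$, this is the case for $k=k_*$. The number $k_*$ is finite by the Cayley–Hamilton theorem, since $G$ is nonsingular.

(2) Since $V_1C=X-V_2S$, the singular values of $C$ lie in $[1-s,1+s]$. Choose $L=C^{-1}K^{-1}C$, so that $\|L\|\le\|K^{-1}\|(1+s)/(1-s)$. By (2.3),

$$
D:=BX-AXL=BV_2(S-MSL),\qquad\text{and thus}\qquad\|D\|=O(\|S\|). \tag{3.2}
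$$

Now (3.1) gives $\|R\|=O(\|S\|)$, while (2.5) and (2.6) give

$$
Y_1=\mathbb P^{-1}(AXL+D)F=XLF+\Delta,\qquad \Delta=\mathbb P^{-1}DF.
$$

Finally, $AY_1$ is an orthogonal projection of $BX$, so $\|Y_1\|\le\|A^{-1}\|\|B\|$. Therefore

$$
\|F\|=\|XF\|=\|B^{-1}\mathbb PY_1\|\le\|B^{-1}\|\,(\|A\|+\|P\|)\,\|A^{-1}\|\|B\|,
$$

and $\|\Delta\|\le\mu\|D\|\|F\|=O(\|S\|)$. $\square$

**Remark 3.1.** The trial residual in (3.1), the annihilation of $AX$ and the identity (3.2) all occur in [10, (2.9), (2.10), (3.14)]. The bound on the singular values of $C$ is in [8]. What is new is to leave $L$ free in (3.1). The original proof uses only the second choice of $L$, and must then show that $e$ is at least a multiple of $\|S\|$. With the first choice, $e$ cancels. For this reason part (1) uses neither (2.3) nor convergence of the outer iteration. We have also supplied the bound on $F$, which is left implicit in [10].

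**Remark 3.2.** Condition (2.7) cannot simply be dropped. Take

$$
A=\begin{bmatrix}1&0\\0&2\end{bmatrix},\quad B=I,\quad P=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad X=\begin{bmatrix}\cos t\\ \sin t\end{bmatrix},\quad w=\begin{bmatrix}-\sin t\\ \cos t\end{bmatrix},
$$

with $0<t<\pi/2$. Then $\mathbb PX=(\cos t,\,2\sin t)^T$ and $\mathbb Pw=(\cos t,\,-\sin t)^T$. Thus $\mathbb P$ is nonsingular and $\mathbb P^{-1}X=(2X+w)/3$. As $t\to0$ we have $A\mathbb P^{-1}BX\to\frac23(1,1)^T$, so $\|R\|\to1/\sqrt2$ although $\|S\|=\sin t\to0$.

### 3.2. An explicit bound on the inner iteration counts

The number $k_*$ is the step count of ideal GMRES [5] for the fixed matrix $G$ and the fixed tolerance $\delta/\gamma$. The statement of [10, Theorem 3.3] contains no formula for the counts. Its proof, however, invokes a logarithmic bound from [8] in which $p$ eigenvalues of $G$ are set aside. To show that this information is not lost, we derive such a bound directly.

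We make the spectral assumption of [10, Lemma 3.1]. Let

$$
GU_1=U_1K_G,\qquad GU_2=U_2M_G,\qquad R=U_1C_G+U_2S_G, \tag{3.3}
$$

where $U_1\in\mathbb C^{n\times p}$ and $U_2\in\mathbb C^{n\times(n-p)}$ have orthonormal columns and $[U_1,U_2]$ is nonsingular. Suppose that a compact convex set $E$ with $0\notin E$ contains either the numerical range of $M_G$ or its pseudospectrum $\{z:\sigma_{\min}(zI-M_G)\le\epsilon\}$ for some $\epsilon>0$.

**Corollary 3.2.** *Assume (2.7) and the spectral assumption above. There are $a>0$ and $\theta\in(0,1)$, depending only on $E$ and, in the pseudospectral case, on $\epsilon$, such that Phase II takes at most*

$$
m+\left\lceil\frac{\log\max\{1,\ a\alpha\gamma/\delta\}}{\log(1/\theta)}\right\rceil \tag{3.4}
$$

*steps. Here $m$ and $\alpha$ may be chosen as follows.*

*(a) For any $R$, take $m=p$ and $\alpha=\|\chi(G)\|$, where $\chi(z)=\det(I-zK_G^{-1})$.*

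*(b) If $C_G$ is nonsingular and $\|S_GC_G^{-1}\|\|C_G\|\le\beta\|R\|$, take $m=1$ and $\alpha=\beta(1+\|M_G\|\|K_G^{-1}\|)$.*

**Proof.** In each case there is a trial residual of degree $m$ of the form $U_2J$ with $\|J\|\le\alpha\|R\|$. In case (a) it is $\chi(G)R$, because $\chi(0)=1$ and $\chi(K_G)=0$. In case (b), the computation in (3.2) gives

$$
R-GR\,C_G^{-1}K_G^{-1}C_G=U_2\,(T-M_GTK_G^{-1})\,C_G,\qquad T=S_GC_G^{-1}.
$$

If $\deg q\le k$ and $q(0)=1$, then $q(G)U_2J=U_2\,q(M_G)J$ is a trial residual of degree $m+k$. By (2.4),

$$
\|R_{m+k}\|\le\alpha\,\|q(M_G)\|\,\|R\|. \tag{3.5}
$$

Let $z_0$ be the point of $E$ nearest to the origin. By convexity, $\operatorname{Re}(\bar z_0z)\ge|z_0|^2$ on $E$. For $c=tz_0$ with $t>0$, it follows that $|z-c|^2\le|z|^2-2t|z_0|^2+|c|^2$ on $E$. Taking $t$ large, we can therefore choose $r$ with

$$
r_0:=\max_{z\in E}|z-c|<r<|c|.
$$

The circle $|z-c|=r$ encloses the spectrum of $M_G$. On it, $\sigma_{\min}(zI-M_G)\ge d$, where $d=\epsilon$ in the pseudospectral case. In the numerical range case we take $d=r-r_0$, since $\|(zI-M_G)v\|\ge|z-v^*M_Gv|$ for unit vectors $v$. For $q(z)=(1-z/c)^k$, Cauchy's formula gives

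$$
\|q(M_G)\|=\Big\|\frac1{2\pi\mathrm i}\oint_{|z-c|=r}q(z)(zI-M_G)^{-1}dz\Big\|\le a\theta^k,\qquad a=\frac rd,\quad\theta=\frac r{|c|}.
$$

By (3.5) and Theorem 3.1(1), $m+k$ steps suffice when $a\alpha\theta^k\le\delta/\gamma$. This is (3.4). $\square$

**Remark 3.3.** The assumption made with (3.10) in [10] gives case (b) with $\beta$ independent of $i$. The bound then has the form $1+C_a\big(C_b+\log(\beta/\tau)\big)$ used there, with $\tau=\delta/\gamma$. We have not optimized $\theta$, but (3.5) holds for every $q$ and so accepts any sharper estimate of $\|q(M_G)\|$. The devices in this proof are known. See [8] and [2] for the factor of degree one, [1] for the annihilation of outlying eigenvalues, and [6] for the contour integral.

**Remark 3.4.** Case (a) applies in situations where case (b) cannot. Suppose that $\mathcal X$ contains an exact eigenvector $Xv$ of the pencil. Then $BXv\in A\mathcal X$, so $A\mathbb P^{-1}BXv=BXv$ and $Rv=0$. Hence $C_G$ is singular, and the assumption of [10] fails. Theorem 3.1 and Corollary 3.2(a) are unaffected.

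## 4. Least squares starts and deflation

Two variants of the strategy are proposed in [10, Sections 3.3 and 4.1]. One replaces Phase I by a least squares problem, and the other removes converged columns from the right hand side. The argument for Theorem 3.1(1) covers both.

**Proposition 4.1.** *Let $X_b$ consist of some or all of the columns of $X$. Apply Algorithm 1 to $AY=BX_b$ with the stopping criterion $\|BX_b-AY\|\le\delta e\|BX_b\|$, where $e$ and $\mathbb P$ are formed from the whole of $X$.*

*(1) Under (2.7), the relative tolerance $\delta/\gamma$ suffices in Phase II.*

*(2) If Phase I is replaced by $Y_1=XL$, where $L$ is the least squares solution of $AXL\approx BX_b$, then the relative tolerance $\delta$ suffices, and (2.7) is not needed.*

**Proof.** The least squares solution satisfies $AXL=\Pi_ABX_b$. Since $\Pi_BBX_b=BX_b$, (2.1) gives $\|BX_b-AXL\|\le e\|BX_b\|$, which proves (2). Inequality (3.1) holds, by the same derivation, with $BX_b$ in place of $BX$ and this rectangular $L$. This proves (1). $\square$

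## 5. Conclusion

We have derived the two-phase theorem of Xue and Elman from the single inequality (3.1). When the tuned preconditioners have uniformly bounded inverses, one tuned step leaves a relative residual of at most $\gamma\sin\angle(A\mathcal X,B\mathcal X)$, while the stopping criterion asks for $\delta\sin\angle(A\mathcal X,B\mathcal X)$. The second phase therefore has to gain only the fixed factor $\delta/\gamma$. With a fixed preconditioner, this bounds the inner iteration counts at every outer step, whatever the right hand side of the correction equation. The spectral decomposition of the pencil is needed only to express the first-phase estimates in terms of $\|S\|$.

## References

[1] S.L. Campbell, I.C.F. Ipsen, C.T. Kelley, C.D. Meyer, GMRES and the minimal polynomial, BIT Numer. Math. 36 (4) (1996) 664–675.

[2] M.A. Freitag, P. Kürschner, J. Pestana, GMRES convergence bounds for eigenvalue problems, Comput. Methods Appl. Math. 18 (2) (2018), doi:10.1515/cmam-2017-0017; arXiv:1609.06201.

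[3] M.A. Freitag, A. Spence, A tuned preconditioner for inexact inverse iteration applied to Hermitian eigenvalue problems, IMA J. Numer. Anal. 28 (3) (2008) 522–551.

[4] G.H. Golub, Q. Ye, Inexact inverse iteration for generalized eigenvalue problems, BIT Numer. Math. 40 (4) (2000) 671–684.

[5] A. Greenbaum, L.N. Trefethen, GMRES/CR and Arnoldi/Lanczos as matrix approximation problems, SIAM J. Sci. Comput. 15 (2) (1994) 359–368.

[6] N.M. Nachtigal, S.C. Reddy, L.N. Trefethen, How fast are nonsymmetric matrix iterations?, SIAM J. Matrix Anal. Appl. 13 (3) (1992) 778–795.

[7] R. Nasser, M. Sadkane, Convergence and preconditioning of inexact inverse subspace iteration for generalized eigenvalue problems, Comput. Methods Appl. Math. 20 (2) (2020), doi:10.1515/cmam-2018-0212.

[8] M. Robbé, M. Sadkane, A. Spence, Inexact inverse subspace iteration with preconditioning applied to non-Hermitian eigenvalue problems, SIAM J. Matrix Anal. Appl. 31 (1) (2009) 92–113.

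[9] V. Simoncini, L. Eldén, Inexact Rayleigh quotient-type methods for eigenvalue computations, BIT Numer. Math. 42 (1) (2002) 159–182.

[10] F. Xue, H.C. Elman, Fast inexact subspace iteration for generalized eigenvalue problems with spectral transformation, Linear Algebra Appl. 435 (2011) 601–622.

[11] F. Xue, H.C. Elman, Fast inexact implicitly restarted Arnoldi method for generalized eigenvalue problems with spectral transformation, SIAM J. Matrix Anal. Appl. 33 (2) (2012) 433–459.

[12] Q. Ye, P. Zhang, Inexact inverse subspace iteration for generalized eigenvalue problems, Linear Algebra Appl. 434 (7) (2011) 1697–1715.
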